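\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ut}{\operatorname{ut}}
\newcommand{\sut}{\operatorname{sut}}
\newcommand{\slt}{\operatorname{slt}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Global perturbation bounds for the LU and QR factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the changes in the LU and QR factors of a real matrix in terms of their absolute condition numbers in the Frobenius norm, with no restriction on the size of the perturbation. Suppose that $A$ and $A+\Delta A$ both have full column rank $n$, and let $\kappa_{\min}\le\kappa_{\max}$ be the condition numbers of their triangular QR factors. We prove that
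\[
\|\Delta R\|_F\le 33\,\kappa_{\min}\sqrt{\min\{n,\,1+\ln(\kappa_{\max}/\kappa_{\min})\}}\;\|\Delta A\|_F .
\]
For $n\ge2$ and any prescribed upper limits (at least $2$) on the two condition numbers, this gives the worst case up to an absolute constant. If instead both matrices are $n\times n$ with nonsingular leading principal submatrices, we prove that
\[
\|\Delta U\|_F\le n^{1/4}\sqrt{\kappa_U(A)\,\kappa_U(A+\Delta A)}\;\|\Delta A\|_F ,
\]
and likewise for $L$. The order $n^{1/4}$ cannot be improved. We also obtain a global bound for the orthonormal factor, and a formula without Kronecker products that determines the condition number of $R$ within a factor of $3$.
\end{abstract}

\section{INTRODUCTION}

We write $\R^{m\times n}$ for the real $m\times n$ matrices and $\R^{m\times n}_n$ for those of rank $n$. A matrix $A\in\R^{n\times n}$ whose leading principal submatrices are nonsingular can be written in exactly one way as
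\begin{equation}\label{LU}
A=LU,
\end{equation}
with $L$ unit lower triangular and $U$ upper triangular. A matrix $A\in\R^{m\times n}_n$ can be written in exactly one way as
\begin{equation}\label{QR}
A=QR,
\end{equation}
with $Q^TQ=I_n$ and $R$ upper triangular with positive diagonal. These are the LU and QR factorizations. The basic question of their perturbation theory is how far the factors of $\wt A=A+\Delta A$ can be from those of $A$.

Early rigorous bounds are due to Stewart \cite{Stewart77} and Sun \cite{Sun91,Sun95} for \eqref{QR} and to Barrlund \cite{Barrlund} for \eqref{LU}; see also \cite{Bhatia}. Chang, Paige and Stewart \cite{CPS} and Chang and Paige \cite{CP98,CP01} identified the condition numbers of the triangular factors and showed that they can be far smaller than the coefficients in the early bounds. For instance, under standard column pivoting the condition number $\kappa_R(A)$ of $R$ is bounded by a function of $n$, however close $A$ is to rank deficiency. Chang and Stehl\'e \cite{CS} gave rigorous bounds containing diagonally scaled estimates of the condition numbers. Li and Wei \cite{LW}, whose paper is our starting point, gave rigorous bounds containing the condition numbers $\kappa_L$, $\kappa_U$ and $\kappa_R$ themselves. Rigorous bounds have also been used to certify a computed $R$ \cite{Villard}, and the approach of \cite{LW} continues to be applied to structured factorizations \cite{Farooq}.

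These results are local: their hypotheses keep $\wt A$ in a neighborhood of $A$ where the factorization cannot break down. In particular, the normwise QR bounds of \cite{CS,LW} need $\|\Delta A\|_F$ to be below the smallest singular value of $A$. They therefore exclude numerically rank deficient matrices, for which a small $\kappa_R(A)$ is of most interest. The polar decomposition has a more complete theory. Its positive factor satisfies the inequality of Araki and Yamagami \cite{AY},
\begin{equation}\label{AYineq}
\|(\wt A^T\wt A)^{1/2}-(A^TA)^{1/2}\|_F\le\sqrt2\,\|\Delta A\|_F ,
\end{equation}
for all $A$ and $\wt A$. For nonsingular matrices, its orthogonal factor satisfies a bound of R.-C.~Li \cite{RCLi} whose coefficient involves only the smallest singular values of the two matrices.

Here we prove global bounds of this kind for \eqref{LU} and \eqref{QR}. We assume only that $A$ and $\wt A$ both satisfy the conditions stated for the factorization. They may be far apart, and the segment joining them may pass through matrices at which the factors are discontinuous or unbounded. We show that
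\[
\|\Delta R\|_F\le10\sqrt{\kappa_R(A)\kappa_R(\wt A)}\,\|\Delta A\|_F,\qquad
\|\Delta U\|_F\le n^{1/4}\sqrt{\kappa_U(A)\kappa_U(\wt A)}\,\|\Delta A\|_F ,
\]
and that $L$ obeys the same bound as $U$, with $\kappa_L$ in place of $\kappa_U$. For the LU factorization, the geometric mean and the factor $n^{1/4}$ are both necessary, up to an absolute constant. For the QR factorization, the larger condition number need only enter through the square root of a logarithm, and it can be removed altogether at the cost of a factor $\sqrt n$. Examples show that this dependence is optimal in the worst case. To our knowledge, these are the first bounds in terms of the condition numbers of the triangular factors that allow perturbations of any size.

Section 2 fixes the notation and proves two inequalities. Sections 3 and 4 treat the LU and QR factorizations, in each case giving the upper bounds first and their optimality afterwards. Section 5 contains concluding remarks.

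\section{NOTATION AND PRELIMINARIES}

The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and the Schatten norm $\|X\|_{S_p}$ is their $\ell_p$ norm. We write $A^\dagger$ for the Moore--Penrose inverse, $\kappa_2(A)=\|A\|_2\|A^\dagger\|_2$, and $e_j$ for a coordinate vector. Submatrices are written in MATLAB notation. A tilde marks a quantity belonging to $\wt A$, and $\Delta U=\wt U-U$, and so on.

The operators $\ut$, $\sut$ and $\slt$ keep the upper, strictly upper and strictly lower triangular parts of a square matrix. With
\[
P_j=\diag(0_{(j-1)\times(j-1)},I_{n-j+1}),\qquad 1\le j\le n+1,
\]
we have $e_j^T\ut(X)=e_j^TXP_j$, $e_j^T\sut(X)=e_j^TXP_{j+1}$ and $\slt(X)e_j=P_{j+1}Xe_j$.

The derivatives of the LU factors at $A$ in the direction $Z$ are
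\[
\dot L_A(Z)=L\slt(L^{-1}ZU^{-1}),\qquad \dot U_A(Z)=\ut(L^{-1}ZU^{-1})U,
\]
and the absolute condition numbers are
\[
\kappa_L(A)=\max_{\|Z\|_F=1}\|\dot L_A(Z)\|_F,\qquad
\kappa_U(A)=\max_{\|Z\|_F=1}\|\dot U_A(Z)\|_F .
\]
They are the numbers $\|Y_L\|_2$ and $\|Y_U\|_2$ of \cite{CP98,LW}.

For the QR factorization we fix a nonsingular $D\in\R^{n\times n}$ and measure the perturbation by $\|\Delta AD^{-1}\|_F$. The choice $D=I_n$ gives the normwise theory, and a diagonal $D$ accommodates columnwise backward errors. Put $W=DR^{-1}$. Differentiating $R^TR=A^TA$ shows that the derivative of $R$ in the direction $\Delta A$ is
\begin{equation}\label{Rdot}
\dot R(Z)=\big[\ut(ZW)+\sut(W^TZ^T)\big]R,\qquad Z=Q^T\Delta AD^{-1}.
\end{equation}
Accordingly, we define
\[
\kappa_R(A,D)=\max\{\|\dot R(Z)\|_F:\ Z\in\R^{n\times n},\ \|Z\|_F=1\},\qquad \kappa_R(A)=\kappa_R(A,I_n).
\]
This number depends on $A$ only through $R$. The number $\kappa_R(A)$ is $\|G_R\|_2$ in \cite{LW}, and \eqref{Rdot} gives the familiar estimate
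\begin{equation}\label{k2}
\kappa_R(A)\le\sqrt2\,\kappa_2(A).
\end{equation}

We use three classical theorems. Mirsky's theorem says that $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$. The Eckart--Young theorem says that $\sum_{i>d}\sigma_i(X)^2\le\|X-Y\|_F^2$ if $Y$ has rank at most $d$. Both are in \cite[Chapter IV]{SS}. The Riesz--Thorin theorem \cite[Theorem 1.1.1]{BL} gives, for a matrix $C$ acting on $\mathbb C^n$, for $1\le p\le\infty$ and $1/p+1/p'=1$,
\begin{equation}\label{RT}
\|C\|_{\ell_p\to\ell_{p'}}\le\|C\|_{\ell_1\to\ell_\infty}^{1/p}\,\|C\|_{\ell_\infty\to\ell_1}^{1-1/p}.
\end{equation}

The first lemma is a matrix form of the weighted Hardy inequality. Its proof adapts the scalar argument of Muckenhoupt \cite{Muck}.

\begin{lemma}\label{hardy}
Let $M=(m_{jk})\in\R^{n\times n}$ be upper triangular, let $C\in\R^{n\times q}$ have a nonzero last row, and put $\tau_j=\|C(j:n,:)\|_2$. Then
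\begin{equation}\label{H1}
\|MC\|_F^2\le2\sum_{j\le k}\tau_j\tau_k\,m_{jk}^2 .
\end{equation}
Suppose also that $B=[b_1,\dots,b_n]$ satisfies $\|B(:,1:j)\|_2\,\tau_j\le\nu$ for all $j$, and that $|m_{jk}|\le|b_j^Tz_k|$ for some vectors $z_k$. Then
\begin{equation}\label{H2}
\|MC\|_F\le2\nu\Big(\sum_k\|z_k\|_2^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $x$, let $t_k=\|C(k:n,:)x\|_2\le\tau_k$ and $t_{n+1}=0$. Then
\[
\sum_{k\ge j}\frac{(e_k^TCx)^2}{\tau_k}=\sum_{k\ge j}\frac{t_k^2-t_{k+1}^2}{\tau_k}\le2\sum_{k\ge j}(t_k-t_{k+1})\le2\tau_j .
\]
The Cauchy--Schwarz inequality gives $(e_j^TMCx)^2\le2\tau_j\sum_{k\ge j}\tau_km_{jk}^2$. Maximizing over $x$ and summing over $j$ proves \eqref{H1}.

For a unit vector $z$, let $s_j=\|B(:,1:j)^Tz\|_2$ and $s_0=0$. Then $\tau_js_j\le\nu$ and $(b_j^Tz)^2\le2s_j(s_j-s_{j-1})$, so
\[
\tau_k\sum_{j\le k}\tau_j(b_j^Tz)^2\le2\nu\tau_ks_k\le2\nu^2 .
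\]
Applying this to each $z_k$ in \eqref{H1} proves \eqref{H2}.
\end{proof}

The second lemma bounds a triangular matrix through its singular values. It is the linear case of the argument behind Talagrand's transportation inequality \cite{Tal}. Let $\phi(\xi)=\xi^2-1-2\ln\xi$ for $\xi>0$.

\begin{lemma}\label{entropy}
If $T$ is upper triangular with positive diagonal and has singular values $\xi_i$, then $\|T-I\|_F^2\le\sum_i\phi(\xi_i)$. Moreover,
\begin{equation}\label{phi}
\phi(\xi)\le2(\xi-1)^2\quad(\xi\ge1),\qquad
\phi(\xi)\le\min\Big\{\tfrac12(\xi-\xi^{-1})^2,\ 2\ln\xi^{-1}\Big\}\quad(\xi\le1).
\end{equation}
\end{lemma}

\begin{proof}
We have $\|T-I\|_F^2=\sum_i(\xi_i^2+1-2t_{ii})$. The first claim follows from $t_{ii}\ge1+\ln t_{ii}$ and $\prod_it_{ii}=\prod_i\xi_i$. For $\xi\ge1$, use $\phi(1)=\phi'(1)=0$ and $\phi''\le4$. For $\xi^2=e^{-u}$ with $u\ge0$, we have $\phi(\xi)=e^{-u}-1+u\le\min\{u^2/2,u\}$ and $(\xi-\xi^{-1})^2=2\cosh u-2\ge u^2$.
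\end{proof}

\section{GLOBAL BOUNDS FOR THE LU FACTORIZATION}

Let $A=LU$ and $\wt A=\wt L\wt U$ both have nonsingular leading principal submatrices. Taking triangular parts in the elementary identity $\wt L^{-1}\Delta AU^{-1}=\wt UU^{-1}-\wt L^{-1}L$, and then exchanging the roles of the two matrices, gives
\begin{align}
\Delta U&=\ut(\wt L^{-1}\Delta AU^{-1})U=\ut(L^{-1}\Delta A\wt U^{-1})\wt U,\label{dU}\\
\Delta L&=\wt L\slt(\wt L^{-1}\Delta AU^{-1})=L\slt(L^{-1}\Delta A\wt U^{-1}).\label{dL}
\end{align}
Each expression mixes the factors of $A$ with those of $\wt A$. We separate them by taking the inner product of the two expressions for $\Delta U$.

Put $x_j=L^{-T}e_j$ and $N_j=U^{-1}P_jU$. Then
\begin{equation}\label{rows}
e_j^T\dot U_A(Z)=x_j^TZN_j,\qquad e_j^T\Delta U=\wt x_j^T\Delta AN_j=x_j^T\Delta A\wt N_j .
\end{equation}
Taking $Z$ of rank one in the first formula shows that
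\begin{equation}\label{onerow}
\|x_j\|_2\|N_j\|_2\le\kappa_U(A),\qquad \|\wt x_j\|_2\|\wt N_j\|_2\le\kappa_U(\wt A).
\end{equation}
Let $\Delta A=\sum_{a=1}^n\sigma_au_av_a^T$ be a singular value decomposition, and let $\sigma=(\sigma_1,\dots,\sigma_n)^T$. By \eqref{rows},
\[
\|\Delta U\|_F^2=\sum_j\wt x_j^T\Delta AN_j\wt N_j^T\Delta A^Tx_j=\sigma^TC\sigma,\qquad
c_{ab}=\sum_j(\wt x_j^Tu_a)(v_a^TN_j\wt N_j^Tv_b)(u_b^Tx_j).
\]

We estimate $C=(c_{ab})$ in two ways. Interchanging the two outer scalar factors gives
\[
c_{ab}=\big\langle\dot U_A(u_bv_a^T),\ \dot U_{\wt A}(u_av_b^T)\big\rangle ,
\]
so $\|C\|_{\ell_1\to\ell_\infty}=\max_{a,b}|c_{ab}|\le\kappa_U(A)\kappa_U(\wt A)$. Next, for $\xi\in\mathbb C^n$ the matrix $Z_\xi=\sum_a\xi_au_av_a^T$ has spectral norm $\|\xi\|_\infty$. Hence \eqref{onerow} gives
\[
|\xi^TC\eta|=\Big|\sum_j\wt x_j^TZ_\xi N_j\wt N_j^TZ_\eta^Tx_j\Big|\le n\,\kappa_U(A)\kappa_U(\wt A)\|\xi\|_\infty\|\eta\|_\infty ,
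\]
so $\|C\|_{\ell_\infty\to\ell_1}\le n\,\kappa_U(A)\kappa_U(\wt A)$. By \eqref{RT} and H\"older's inequality,
\[
\sigma^TC\sigma\le n^{1-1/p}\,\kappa_U(A)\kappa_U(\wt A)\,\|\sigma\|_p^2 .
\]
This leads to our first main result.

\begin{theorem}\label{thmLU}
Let all leading principal submatrices of $A,\wt A\in\R^{n\times n}$ be nonsingular. Then, for $1\le p\le\infty$,
\begin{align}
\|\Delta L\|_F&\le n^{(1-1/p)/2}\sqrt{\kappa_L(A)\kappa_L(\wt A)}\;\|\Delta A\|_{S_p},\label{bL}\\
\|\Delta U\|_F&\le n^{(1-1/p)/2}\sqrt{\kappa_U(A)\kappa_U(\wt A)}\;\|\Delta A\|_{S_p}.\label{bU}
\end{align}
The leading factor is $n^{1/4}$ for the Frobenius norm and $1$ for the nuclear norm.
\end{theorem}

\begin{proof}
The argument above proves \eqref{bU} using only \eqref{rows}. For \eqref{bL}, take instead $x_j=U^{-1}e_j$ and $N_j=(LP_{j+1}L^{-1})^T$. By \eqref{dL},
\[
e_j^T\dot L_A(Z)^T=x_j^TZ^TN_j,\qquad e_j^T\Delta L^T=\wt x_j^T\Delta A^TN_j=x_j^T\Delta A^T\wt N_j .
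\]
These relations have the form \eqref{rows}, so the same argument applies.
\end{proof}

\begin{remark}
Li and Wei \cite[Theorem 3.1]{LW} prove $\|\Delta U\|_F\le2\kappa_U(A)\|\Delta A\|_F$, and its analogue for $L$, when $\kappa_L(A)\kappa_U(A)\|\Delta A\|_F<1/4$. Chang and Stehl\'e \cite{CS} assume $\|L^{-1}\|_2\|U^{-1}\|_2\|\Delta A\|_F<1/4$. Such hypotheses also guarantee that $\wt A$ can be factorized, and the resulting bounds need no information about $\wt A$. Theorem~\ref{thmLU} uses one number attached to $\wt A$ and in return has no restriction on $\|\Delta A\|_F$. Remark~\ref{remLU} shows that some information about $\wt A$ is unavoidable in a global bound.
\end{remark}

No factor depending on $n$ appears to first order, so one might suspect that $n^{1/4}$ is an artifact of the proof. We now construct pairs of matrices for which it is needed.

Fix $\theta>0$ and an integer $d\ge1$ such that $l=n-d-1\ge3d^2$. List all ordered pairs of coordinate vectors of $\R^d$ as $(y_r,z_r)$, $1\le r\le d^2$, and put $z_0=0$. Let $O_0=-I_d$. Obtain the orthogonal matrix $O_r$ by multiplying $O_{r-1}$ on the left by a Householder reflection or the identity, chosen so that $O_ry_r=z_r$. Then $O_r-O_{r-1}$ has rank at most one. We can therefore choose $a_i,b_i\in\R^d$ and $c_i\in\R$, $1\le i\le l$, with
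\[
\begin{array}{lll}
i=3r-2:& a_i=0,\quad b_i=z_{r-1}-z_r, & c_i=1,\\[2pt]
i=3r-1:& b_ia_i^T=(O_r-O_{r-1})/\theta, & c_i=0,\\[2pt]
i=3r:& a_i=y_r,\quad b_i=0, & c_i=0,
\end{array}
\]
and with all three equal to zero for $i>3d^2$. Put $\omega=\theta/(1+\theta)$, $c=(c_1,\dots,c_l)^T$, $J=[I_d,0]^T\in\R^{n\times d}$, and
\[
L=\begin{bmatrix}I_d&0&0\\-[a_1,\dots,a_l]^T&I_l&0\\0&0&1\end{bmatrix},\qquad
U=\begin{bmatrix}-\omega I_d&\omega[b_1,\dots,b_l]&0\\0&I_l&c\\0&0&1\end{bmatrix}.
\]
Let $A=LU$ and $\Delta A=JJ^T$. Again let $x_j=L^{-T}e_j$ and $N_j=U^{-1}P_jU$. Then $x_n=e_n$ and
\[
x_{d+i}=e_{d+i}+Ja_i,\qquad U^{-1}e_{d+i}=e_{d+i}+Jb_i\qquad(1\le i\le l).
\]

We first check that $\wt A$ can be factorized. The matrix $\Gamma_j=U^{-1}(I_n-P_j)L^{-1}$ is the inverse of the leading submatrix of $A$ of order $j-1$, padded with zeros. For $d<j\le n+1$,
\begin{equation}\label{Gam}
I_d+J^T\Gamma_jJ=-\theta^{-1}I_d+\sum_{i\le l,\ d+i<j}b_ia_i^T ,
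\end{equation}
which is one of the matrices $O_r/\theta$. Its determinant is the ratio of the leading principal minors of order $j-1$ of $\wt A$ and $A$. Also, the leading $d\times d$ block of $\wt A$ is $(1-\omega)I_d$. So all leading principal submatrices of $\wt A$ are nonsingular.

From $x_j^T=e_j^T(I_n-A\Gamma_j)$, $N_j=I_n-\Gamma_jA$ and $\Gamma_j-\wt\Gamma_j=\Gamma_j\Delta A\wt\Gamma_j=\wt\Gamma_j\Delta A\Gamma_j$, we obtain
\begin{equation}\label{resolv}
x_j^T=\wt x_j^T(I_n+\Delta A\Gamma_j),\qquad N_j=(I_n+\Gamma_j\Delta A)\wt N_j .
\end{equation}
Let $\mathcal T=\{d+3r:1\le r\le d^2\}$ and take $j=d+3r\in\mathcal T$. The matrix \eqref{Gam} is then $O_r/\theta$, and
\[
J^Tx_j=y_r,\qquad J^TN_je_n=-J^TU^{-1}(I_n-P_j)Ue_n=-\sum_{i<3r}c_ib_i=z_r .
\]
Thus \eqref{resolv} gives $J^T\wt x_j=\theta O_ry_r=\theta z_r$ and $J^T\wt N_je_n=\theta O_r^Tz_r=\theta y_r$. By \eqref{rows}, for $Z\in\R^{d\times d}$,
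\begin{equation}\label{target}
(\Delta U)_{jn}=\theta,\qquad \dot U_A(JZJ^T)_{jn}=y_r^TZz_r,\qquad \dot U_{\wt A}(JZJ^T)_{jn}=\theta^2z_r^TZy_r .
\end{equation}
As $r$ varies, each of $y_r^TZz_r$ and $z_r^TZy_r$ runs through all entries of $Z$ once. Hence the two derivatives, restricted to these inputs and outputs, have norms $1$ and $\theta^2$.

A diagonal scaling makes all other inputs and outputs negligible. For $h>1$, define diagonal matrices $D_1$ and $D_2$ by their $j$th diagonal entries:
\[
\begin{array}{c|cccc}
& j\le d& j\in\mathcal T& j=n&\text{otherwise}\\\hline
D_1& h^{-1}& h&1&1\\
D_2& h^{-2}& h^{-1}&h^2&1
\end{array}
\]
Let $A_h=D_1AD_2$ and $\wt A_h=D_1\wt AD_2$. Then
\[
\Delta A_h=h^{-3}JJ^T,\qquad \Delta U_h=D_1\Delta UD_2,\qquad \dot U_{A_h}(Z)=D_1\dot U_A(D_1^{-1}ZD_2^{-1})D_2 .
\]
As $h\to\infty$, the map $Z\mapsto h^{-3}D_1^{-1}ZD_2^{-1}$ tends to the projection onto the leading $d\times d$ block. The map $Y\mapsto h^{-3}D_1YD_2$ tends to the projection onto the entries $(j,n)$ with $j\in\mathcal T$. Therefore
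\begin{equation}\label{limits}
h^{-6}\kappa_U(A_h)\to1,\qquad h^{-6}\kappa_U(\wt A_h)\to\theta^2,\qquad h^{-3}\|\Delta U_h\|_F\to\theta d .
\end{equation}

\begin{theorem}\label{thmLUsharp}
Let $d\ge1$ be an integer, $n\ge3d^2+d+1$, $\theta>0$ and $1\le p\le\infty$. As $h\to\infty$, the pairs constructed above satisfy
\[
\frac{\kappa_U(\wt A_h)}{\kappa_U(A_h)}\to\theta^2,\qquad
\frac{\|\Delta U_h\|_F}{\sqrt{\kappa_U(A_h)\kappa_U(\wt A_h)}\;\|\Delta A_h\|_{S_p}}\to d^{\,1-1/p}.
\]
The pairs $A_h^T,\wt A_h^T$ have the same property with $L$ in place of $U$.
\end{theorem}

\begin{proof}
The claim for $U$ follows from \eqref{limits} and $\|\Delta A_h\|_{S_p}=h^{-3}d^{1/p}$.

Let $\overline U=\diag(u_{11},\dots,u_{nn})^{-1}U$. The $L$ factor of $A_h^T$ is $(D_2^{-1}\overline UD_2)^T$. For $j\in\mathcal T$ we have $N_je_j=e_j$ and $\Delta Ae_j=0$. Since $I_n+\Gamma_j\Delta A$ is nonsingular, \eqref{resolv} gives $\wt N_je_j=e_j$. By \eqref{rows}, $u_{jj}=\wt u_{jj}=1$, and the derivative of this pivot in the directions $JZJ^T$ vanishes at both matrices. So \eqref{target} also holds for $\overline U$.

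The map $Y\mapsto D_2^{-1}YD_2$ multiplies the entry $(j,n)$ by $h^3$ if $j\in\mathcal T$ and by $h^4$ if $j\le d$. It multiplies every other entry by at most $h^2$. For $j\le d$, the entry $\overline u_{jn}$ vanishes at every matrix whose last column begins with $d$ zeros, and $A$ and $\wt A$ are such matrices. So this entry is unchanged by $\Delta A$, and its derivative at either matrix depends only on the last column of the direction. The last column of $D_1^{-1}ZD_2^{-1}$ is $O(h^{-1})\|Z\|_F$, so these entries contribute only $O(h^3)$ to the condition numbers. Hence the limits \eqref{limits} hold for the $L$ factors of $A_h^T$ and $\wt A_h^T$.
\end{proof}

\begin{remark}\label{remLU}
We may take $d\sim\sqrt{n/3}$. For $p=2$, the best factor in \eqref{bL} and \eqref{bU} therefore lies between $(3^{-1/4}-o(1))n^{1/4}$ and $n^{1/4}$, whatever the limiting ratio of the two condition numbers. For $p=1$ and $n\ge5$, the constant $1$ is best possible. Letting $\theta\to\infty$ shows that for $n\ge5$ no global bound of the form $\|\Delta U\|_F\le f(n)\kappa_U(A)\|\Delta A\|_F$ exists.
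\end{remark}

\section{GLOBAL BOUNDS FOR THE QR FACTORIZATION}

Let $A=QR\in\R^{m\times n}_n$, let $W=DR^{-1}=[w_1,\dots,w_n]$, and write $\kappa=\kappa_R(A,D)$. We first determine which quantities $\kappa$ controls. In this section we put
\[
N_j=WP_jR,\qquad \beta_j=\|W(:,1:j)\|_2,\qquad \tau_j=\|R(j:n,:)\|_2,\qquad\tau_{n+1}=0,
\]
and, with maxima over $1\le j\le n$,
\[
\alpha=\max_j\|N_j\|_2,\qquad\gamma=\max_j\beta_j\tau_{j+1},\qquad\nu=\max_j\beta_j\tau_j .
\]
Row $j$ of \eqref{Rdot} is $e_j^TZN_j+w_j^TZ^TP_{j+1}R$. For $Z=e_jv^T$ this row is $v^TN_j$, so $\alpha\le\kappa$. Now take $Z=uv^T$, where $u=P_ju$ and $v$ are unit vectors. Since $N_j=N_{j+1}+w_je_j^TR$, the first $j$ rows of $\dot R(Z)$ form the matrix
\[
W(:,1:j)^Tv\,u^TR+u_j\,e_jv^TN_{j+1}.
\]
The norm of the first term can be made equal to $\beta_j\tau_j$, and that of the second is at most $\alpha$. If we require $u_j=0$, the second term vanishes and the norm of the first can be made equal to $\beta_j\tau_{j+1}$. Therefore
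\begin{equation}\label{agn}
\alpha\le\kappa,\qquad\gamma\le\kappa,\qquad\nu\le\kappa+\alpha\le2\kappa .
\end{equation}

\begin{theorem}\label{thmcond}
For $A\in\R^{m\times n}_n$ and nonsingular $D$,
\[
\max\{\alpha,\gamma\}\le\kappa_R(A,D)\le\alpha+2\gamma .
\]
In particular, let $n\ge2$ and write $R=\left[\begin{smallmatrix}R_{11}&R_{12}\\0&R_{22}\end{smallmatrix}\right]$ with $R_{11}$ of order $k$. Then $\mu\le\kappa_R(A)\le3\mu$, where
\[
\mu=\max_{1\le k<n}\max\Big\{\sqrt{1+\|R_{11}^{-1}R_{12}\|_2^2},\ \|R_{11}^{-1}\|_2\|R_{22}\|_2\Big\}.
\]
\end{theorem}

\begin{proof}
The lower bound is in \eqref{agn}. Estimating row by row gives $\|\ut(ZW)R\|_F\le\alpha\|Z\|_F$. For $n\ge2$, applying \eqref{H2} with $B=W(:,1:n-1)$, $C=R(2:n,:)$ and $z_k=Z^Te_{k+1}$ gives $\|\sut(W^TZ^T)R\|_F\le2\gamma\|Z\|_F$. For $n=1$ this term is zero. Finally, if $D=I_n$, then $N_1=I_n$ and $N_{k+1}=\left[\begin{smallmatrix}0&-R_{11}^{-1}R_{12}\\0&I\end{smallmatrix}\right]$, so $\max\{\alpha,\gamma\}=\mu$.
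\end{proof}

\begin{remark}
Li and Wei \cite[Section 5]{LW} point out that $\|G_R\|_2$ is expensive to estimate directly, since $G_R$ has $n^2$ columns. The number $\mu$ involves only matrices of order less than $n$. Its two ingredients are spectral norm versions of the quantities controlled by the strong rank-revealing QR factorization of Gu and Eisenstat \cite{GE}.
\end{remark}

We turn to finite perturbations. Let $\wt A=\wt Q\wt R\in\R^{m\times n}_n$ be arbitrary, and set
\[
E=\Delta AD^{-1},\qquad\delta=\|E\|_F,\qquad\delta_k=\|E^Tq_k\|_2,\qquad\wt\delta_k=\|E^T\wt q_k\|_2,
\]
where $q_k$ and $\wt q_k$ are the columns of $Q$ and $\wt Q$. Both $\sum_k\delta_k^2$ and $\sum_k\wt\delta_k^2$ are at most $\delta^2$. Let
\[
X=\wt RR^{-1},\qquad V=\wt Q^TQ,\qquad F=\wt Q^TEW,\qquad G=\wt W^TE^TQ .
\]
The matrix $X$ is upper triangular with positive diagonal, and $\|V\|_2\le1$. From
\begin{equation}\label{QX}
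\wt QX=Q+EW,\qquad \wt Q=QX^{-1}+E\wt W
\end{equation}
we obtain
\begin{equation}\label{XV}
X=V+F,\qquad V=X^{-T}+G .
\end{equation}
With $X_j=X(1:j,1:j)$, triangularity also gives
\begin{equation}\label{lead}
\wt Q(:,1:j)X_j=Q(:,1:j)+EW(:,1:j),\qquad\wt W(:,1:j)=W(:,1:j)X_j^{-1}.
\end{equation}

We use two decompositions of $\Delta R=(X-I_n)R$. The first identity in \eqref{XV} gives
\begin{equation}\label{dec1}
\Delta R=\ut(F)R+MR,\qquad M=(m_{jk})=\ut(V-I_n).
\end{equation}
The two identities together give $X-X^{-T}=F+G$. On the diagonal, $x_{jj}-1=\theta_j(x_{jj}-x_{jj}^{-1})$ with $\theta_j=x_{jj}/(1+x_{jj})\in(0,1)$. Hence
\begin{equation}\label{dec2}
\Delta R=F_0R+G_0R,
\end{equation}
where $F_0$ and $G_0$ are $\ut(F)$ and $\ut(G)$ with the $j$th diagonal entry multiplied by $\theta_j$. Row $j$ of $\ut(F)R$ is $\wt q_j^TEN_j$, and row $j$ of $F_0R$ is $\wt q_j^TE(\theta_jN_j+(1-\theta_j)N_{j+1})$. Thus
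\begin{equation}\label{Fpart}
\|e_j^T\ut(F)R\|_2\le\alpha\wt\delta_j,\qquad\|e_j^TF_0R\|_2\le\alpha\wt\delta_j .
\end{equation}
We now derive three estimates. Below, $\chi$ is any number with $\chi\ge\max\{1,\|X^{-1}\|_2\}$.

\medskip\noindent\emph{A bound linear in $\chi$.}
The entries of $G$ are $\wt w_j^T(E^Tq_k)$, and $\|\wt W(:,1:j)\|_2\tau_j\le\chi\nu$ by \eqref{lead}. So \eqref{H2} gives $\|G_0R\|_F\le2\chi\nu\delta$. With \eqref{dec2}, \eqref{Fpart} and \eqref{agn},
\begin{equation}\label{est1}
\|\Delta R\|_F\le(1+4\chi)\kappa\delta .
\end{equation}

\medskip\noindent\emph{A bound independent of $\chi$.}
Since $\beta_j$ is nondecreasing, the indices with $\beta_j\|E\|_2\le1/2$ are $1,\dots,p$ for some $p\ge0$. For these indices, \eqref{lead} gives $\|X_j^{-1}\|_2\le2$. Applying \eqref{H2} with $B=[\wt W(:,1:p),0]$ shows that the first $p$ rows of $G_0R$ together have Frobenius norm at most $4\nu\delta$. For $j>p$,
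\[
\|e_j^TMR\|_2\le2\tau_j\le2\nu/\beta_j\le4\nu\|E\|_2\le4\nu\delta .
\]
Use \eqref{dec2} for the first $p$ rows and \eqref{dec1} for the others. There are at most $n$ nonempty groups of rows carrying a bound $4\nu\delta$, so
\begin{equation}\label{est2}
\|\Delta R\|_F\le\alpha\delta+4\sqrt n\,\nu\delta\le9\sqrt n\,\kappa\delta .
\end{equation}

\medskip\noindent\emph{A bound logarithmic in $\chi$.}
We estimate the weighted sum in \eqref{H1} for the matrix $M$ of \eqref{dec1}. For $l\in\mathbb Z$, let
\[
\mathcal I_l=\{j:\ 2^{l-1}<\tau_j\le2^l\},\qquad d_l=\#\{i:\ \sigma_i(E)>2^{l-2}/\nu\}.
\]
Since $\tau_j$ is nonincreasing, the nonempty sets $\mathcal I_l$ are intervals that partition $\{1,\dots,n\}$. Summing a geometric series gives
\begin{equation}\label{count}
\sum_l4^ld_l=\sum_i\ \sum_{l:\,2^l<4\nu\sigma_i(E)}4^l\le\frac{64}3\,\nu^2\delta^2 .
\end{equation}

Fix a nonempty $\mathcal I=\mathcal I_l$ with last index $b$. Then $\beta_b\le\nu/\tau_b<2^{1-l}\nu$, so at most $d_l$ singular values of $EW(:,1:b)$ exceed $1/2$. By \eqref{lead}, at most $d_l$ singular values of $X_b$ are below $1/2$. Let $\Pi$ be the orthogonal projector onto the span of the corresponding left singular vectors. It has rank at most $d_l$, and $\|(I_b-\Pi)X_b^{-T}\|_2\le2$. Since $G(1:b,k)=X_b^{-T}W(:,1:b)^TE^Tq_k$, we have
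\begin{equation}\label{Gsplit}
\|(I_b-\Pi)G(1:b,k)\|_2\le2^{2-l}\nu\delta_k\qquad(1\le k\le n).
\end{equation}

Consider first the entries $m_{jk}$ with $j\in\mathcal I$ and $k>b$. For such $k$ we have $\tau_k\le2^{l-1}$, and $V(1:b,k)=G(1:b,k)$ by \eqref{XV}. Therefore
\[
\sum_{j\in\mathcal I}m_{jk}^2\le\|V(1:b,k)\|_2^2\le16\cdot4^{-l}\nu^2\delta_k^2+\|\Pi V(1:b,k)\|_2^2 .
\]
Because $\|\Pi V(1:b,:)\|_F^2\le d_l$, it follows that
\[
\sum_{j\in\mathcal I,\ k>b}\tau_j\tau_km_{jk}^2\le16\nu^2\,2^{-l}\sum_{k:\,\tau_k\le2^{l-1}}\tau_k\delta_k^2+\tfrac12\,4^ld_l .
\]
For fixed $k$, the sum of $2^{-l}$ over all $l$ with $2^{l-1}\ge\tau_k$ is at most $1/\tau_k$. By \eqref{count}, the total contribution of all entries outside the diagonal blocks is at most
\begin{equation}\label{offdiag}
\Big(16+\frac{32}3\Big)\nu^2\delta^2 .
\end{equation}

For the diagonal block, let $T=X(\mathcal I,\mathcal I)$ have singular values $\xi_i$. As $\mathcal I$ is an interval, $T^{-1}=X^{-1}(\mathcal I,\mathcal I)$, so $\xi_i\ge1/\chi$. Define $f,g\ge0$ by
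\[
f^2=4^{1-l}\nu^2\sum_{j\in\mathcal I}\wt\delta_j^2,\qquad g^2=4^{2-l}\nu^2\sum_{k\in\mathcal I}\delta_k^2 .
\]
Then $\|F(\mathcal I,\mathcal I)\|_F\le f$. By \eqref{Gsplit}, $G(\mathcal I,\mathcal I)$ is within Frobenius distance $g$ of a matrix of rank at most $d_l$. From \eqref{XV},
\[
T=V(\mathcal I,\mathcal I)+F(\mathcal I,\mathcal I),\qquad T-T^{-T}=F(\mathcal I,\mathcal I)+G(\mathcal I,\mathcal I).
\]
The first identity and Mirsky's theorem give $\sum_{\xi_i\ge1}(\xi_i-1)^2\le f^2$. The singular values of $T-T^{-T}$ are the numbers $|\xi_i-\xi_i^{-1}|$. By the second identity and the Eckart--Young theorem, their squares sum to at most $(f+g)^2$ once at most $d_l$ indices are discarded. A discarded index with $\xi_i<1$ has $\phi(\xi_i)\le2\ln\chi$. Thus Lemma~\ref{entropy} gives
\[
\|T-I\|_F^2\le2f^2+\tfrac12(f+g)^2+2d_l\ln\chi\le3f^2+g^2+2d_l\ln\chi .
\]
Since $M(\mathcal I,\mathcal I)=T-I-\ut(F(\mathcal I,\mathcal I))$, we conclude that
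\[
\|M(\mathcal I,\mathcal I)\|_F^2\le8f^2+2g^2+4d_l\ln\chi .
\]
The weights $\tau_j\tau_k$ in this block are at most $4^l$. By \eqref{count}, all the diagonal blocks together contribute at most
\begin{equation}\label{diagpart}
\Big(64+\frac{256}3\ln\chi\Big)\nu^2\delta^2 .
\end{equation}

Inserting \eqref{offdiag} and \eqref{diagpart} in \eqref{H1}, and using $\nu\le2\kappa$, yields
\[
\|MR\|_F^2\le\frac{544}3(1+\ln\chi)\nu^2\delta^2\le27^2(1+\ln\chi)\kappa^2\delta^2 .
\]
With \eqref{dec1} and \eqref{Fpart}, this proves
\begin{equation}\label{est3}
\|\Delta R\|_F\le28\sqrt{1+\ln\chi}\;\kappa\delta .
\end{equation}

The number $\|X^{-1}\|_2=\|R\wt R^{-1}\|_2$ is not controlled by the two condition numbers. We remove it by passing through a third matrix with twice as many rows, and so arrive at the second main result.

\begin{theorem}\label{thmR}
Let $A,\wt A\in\R^{m\times n}_n$ and let $D\in\R^{n\times n}$ be nonsingular. Let $\kappa_{\min}$ and $\kappa_{\max}$ be the smaller and the larger of $\kappa_R(A,D)$ and $\kappa_R(\wt A,D)$. Then
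\begin{align}
\|\Delta R\|_F&\le10\sqrt{\kappa_{\min}\kappa_{\max}}\;\|\Delta AD^{-1}\|_F,\label{Ra}\\
\|\Delta R\|_F&\le33\,\kappa_{\min}\sqrt{1+\ln(\kappa_{\max}/\kappa_{\min})}\;\|\Delta AD^{-1}\|_F,\label{Rb}\\
\|\Delta R\|_F&\le9\sqrt n\,\kappa_{\min}\,\|\Delta AD^{-1}\|_F.\label{Rc}
\end{align}
\end{theorem}

\begin{proof}
By symmetry we may assume $\kappa=\kappa_{\min}$ and $\wt\kappa=\kappa_{\max}$. Then \eqref{Rc} is \eqref{est2}.

Let $s,c>0$ with $s^2+c^2=1$. The matrices
\[
\begin{bmatrix}sA\\cA\end{bmatrix},\qquad\begin{bmatrix}sA\\c\wt A\end{bmatrix},\qquad\begin{bmatrix}s\wt A\\c\wt A\end{bmatrix}
\]
have triangular factors $R$, $\wh R$ and $\wt R$, where $\wh R^T\wh R=s^2R^TR+c^2\wt R^T\wt R$. Hence $\|R\wh R^{-1}\|_2\le1/s$ and $\|\wt R\wh R^{-1}\|_2\le1/c$. The first and third matrices have condition numbers $\kappa$ and $\wt\kappa$. The middle matrix is a perturbation of the first of size $c\delta$, and of the third of size $s\delta$. Two applications of \eqref{est1} give
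\begin{equation}\label{legs}
\|\wh R-R\|_F\le(s+4)\frac cs\,\kappa\delta,\qquad\|\wh R-\wt R\|_F\le(c+4)\frac sc\,\wt\kappa\delta .
\end{equation}
Put $\rho=\wt\kappa/\kappa\ge1$. For $c/s=\sqrt\rho$, the two bounds add up to $(8+s+c)\sqrt{\kappa\wt\kappa}\,\delta$. This proves \eqref{Ra}.

For \eqref{Rb}, choose $c/s=\rho$. The second bound in \eqref{legs} is then at most $5\kappa\delta$. For the first difference, use \eqref{est3} with $\chi=1/s=\rho/c$:
\[
\|\wh R-R\|_F\le28\,c\sqrt{1+\ln\rho+\ln(1/c)}\;\kappa\delta\le28\sqrt{1+\ln\rho}\;\kappa\delta ,
\]
because $c^2(1+\ln(1/c))\le1$. Adding the two estimates proves \eqref{Rb}.
\end{proof}

\begin{remark}
By \eqref{Ra}, the map $A\mapsto R$ is Lipschitz with constant $10K$ on the whole set $\{A\in\R^{m\times n}_n:\kappa_R(A)\le K\}$, for all $m$ and $n$. This is a counterpart of \eqref{AYineq}. It does not follow from the mean value inequality, since a segment joining two matrices of this set can contain rank deficient matrices.
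\end{remark}

\begin{remark}
Chang and Stehl\'e \cite{CS} bound $\|\Delta R\|_F/\|\Delta A\|_F$ by $\sqrt6+\sqrt3$ times an upper estimate of $\kappa_R(A)$, provided $\|A^\dagger\|_2\|\Delta A\|_F<\sqrt{3/2}-1$. Li and Wei \cite[Theorem 4.1]{LW} bound it by $1+2\kappa_R(A)$ under a condition that forces $\|A^\dagger\|_2\|\Delta A\|_F<1/2$. Their numerical constants are smaller than ours, but their ranges can be very narrow. For $A=\diag(1,\eta,\dots,\eta^{n-1})$ with $0<\eta\le1$, both require $\|\Delta A\|_F<\eta^{n-1}$. Here Theorem~\ref{thmcond} gives $\kappa_R(A)\le3$, so \eqref{Rc} gives $\|\Delta R\|_F\le27\sqrt n\,\|\Delta A\|_F$ for every nonsingular $\wt A$.
\end{remark}

\begin{remark}
The bound $\|\Delta R\|_F\le9\sqrt n\,\kappa_R(A,D)\|\Delta AD^{-1}\|_F$ also holds when $\wt A$ is rank deficient, for any factorization $\wt A=\wt Q\wt R$ in which $\wt R$ has a nonnegative diagonal. To see this, apply \eqref{est2} to $\wt Q(\wt R+tI_n)$ and let $t\downarrow0$.

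Householder QR has a columnwise backward error $\|\Delta Ae_j\|_2\le\varepsilon\|Ae_j\|_2$, where $\varepsilon$ is of order $mn$ times the unit roundoff \cite[Theorem 19.4]{Higham}. Take $D=\diag(\|Ae_j\|_2)$ and normalize the signs of the rows of the computed factor. Its forward error is then at most $9n\varepsilon\,\kappa_R(A,D)$ for every $A\in\R^{m\times n}_n$, with no assumption on the numerical rank.
\end{remark}

The next example shows that the logarithm in \eqref{Rb} and the factor $\sqrt n$ in \eqref{Rc} are both needed. A change in one column alters many later diagonal entries of $R$.

\begin{example}\label{ex}
Let $K\ge1$ and $1\le k\le n-1$. Define the unit vector $a\in\R^n$ by $a_1=2^{-k}$, by $a_i=\sqrt3\cdot2^{1-i}$ for $2\le i\le k+1$, and by $a_i=0$ otherwise. Put
\[
A=\diag(1,K,\dots,K),\qquad C=[a,e_2,\dots,e_n],\qquad\wt A=CA .
\]
Then $\|\Delta A\|_F=\|a-e_1\|_2\le\sqrt2$. For $j\le k+1$, the Gram determinant of the first $j$ columns of $C$ is $a_1^2+\sum_{i>j}a_i^2=4^{1-j}$. Thus $\wt r_{jj}=K/2$ for $2\le j\le k+1$, and
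\begin{equation}\label{exlow}
\|\Delta R\|_F\ge K\sqrt k/2 .
\end{equation}
The extreme eigenvalues of $C^TC$ are $1\pm(1-a_1^2)^{1/2}$, so $\kappa_2(C)\le2^{k+1}$. By \eqref{k2},
\begin{equation}\label{excond}
\kappa_R(A)\le\sqrt2\,K,\qquad\kappa_R(\wt A)\le\sqrt2\,K\,2^{k+1}.
\end{equation}
\end{example}

Let $\Lambda_{m,n}(K_1,K_2)$ be the supremum of $\|\Delta R\|_F/\|\Delta A\|_F$ over all distinct $A,\wt A\in\R^{m\times n}_n$ with $\kappa_R(A)\le K_1$ and $\kappa_R(\wt A)\le K_2$. Theorem~\ref{thmR} and Example~\ref{ex} determine its order in all parameters at once.

\begin{theorem}\label{thmRsharp}
For $m\ge n\ge2$ and $2\le K_1\le K_2$,
\[
\frac18\le\frac{\Lambda_{m,n}(K_1,K_2)}{K_1\sqrt{\min\{n,\,1+\ln(K_2/K_1)\}}}\le33 .
\]
\end{theorem}

\begin{proof}
The function $x^2(1+\ln(y/x))$ increases in each variable on $0<x\le y$. So the upper bound follows from \eqref{Rb} and \eqref{Rc}.

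For the lower bound we may take $m=n$, since zero rows can be appended. Let $\rho=K_2/K_1$, and suppose first that $\rho\ge4$. Use Example~\ref{ex} with $K=K_1/\sqrt2$ and $k=\min\{n-1,k_0\}$, where $k_0=\lfloor\log_2\rho\rfloor-1\ge1$. The pair is admissible by \eqref{excond}, and \eqref{exlow} gives $\Lambda_{m,n}\ge K_1\sqrt k/4$. Since $n\le2(n-1)$ and $1+\ln\rho\le1+(k_0+2)\ln2\le4k_0$, we have $k\ge\frac14\min\{n,1+\ln\rho\}$, as required.

If $\rho<4$, use matrices of the same form with $K=K_1/2$ and $a=(\cos t,\sin t,0,\dots,0)^T$. By \eqref{k2}, both condition numbers are at most $K_1$ for small $t>0$. We have $r_{12}=0$, $\wt r_{12}=K\sin t$ and $\|\Delta A\|_F\le t$. Letting $t\to0$ gives $\Lambda_{m,n}\ge K_1/2\ge\frac18K_1\sqrt{1+\ln4}$.
\end{proof}

Finally, we consider the orthonormal factor. Suppose that $\omega=\|W\|_2\le\|\wt W\|_2=\rho\omega$, and now let $\xi_i$ denote the singular values of the whole matrix $X$. By \eqref{QX} and Mirsky's theorem,
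\begin{equation}\label{mirsky}
\sum_i(\xi_i-1)^2\le\omega^2\delta^2,\qquad\sum_i(1-\xi_i^{-1})^2\le\rho^2\omega^2\delta^2 .
\end{equation}
For $\xi>0$ we have
\[
\phi(\xi)=(\xi-1)^2\Big(1+2\int_0^1\frac{u\,du}{1-u+u\xi}\Big).
\]
Bounding the integrand by $1/(1-u)$ for $u\le1-1/\rho$, and by $1/\xi$ for larger $u$, gives
\[
\phi(\xi)\le(1+2\ln\rho)(\xi-1)^2+2\rho^{-1}|\xi-1|\,|1-\xi^{-1}| .
\]
Lemma~\ref{entropy}, \eqref{mirsky} and the Cauchy--Schwarz inequality now yield
\begin{equation}\label{XI}
\|X-I_n\|_F^2\le(3+2\ln\rho)\,\omega^2\delta^2 .
\end{equation}

\begin{theorem}\label{thmQ}
Let $A,\wt A\in\R^{m\times n}_n$ and let $D\in\R^{n\times n}$ be nonsingular. Let $\omega_{\min}$ and $\omega_{\max}$ be the smaller and the larger of $\|DA^\dagger\|_2$ and $\|D\wt A^\dagger\|_2$. Then
\[
\|\Delta Q\|_F\le\Big(1+\sqrt{3+2\ln(\omega_{\max}/\omega_{\min})}\Big)\,\omega_{\min}\,\|\Delta AD^{-1}\|_F .
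\]
\end{theorem}

\begin{proof}
We have $\|DA^\dagger\|_2=\|W\|_2$, and by symmetry we may assume that this is $\omega_{\min}$. By \eqref{QX}, $\Delta Q=EW-\wt Q(X-I_n)$. The result follows from \eqref{XI}.
\end{proof}

\begin{remark}
The bounds for $Q$ in \cite{Sun95,Chang12} have the better first-order constant $\sqrt2$, but they need a small perturbation, for example $\|A^\dagger\|_2\|\Delta A\|_2<1$. The square root of the logarithm in Theorem~\ref{thmQ} has the correct order. Indeed, Example~\ref{ex} with $K=1$ and $D=I_n$ has $\omega_{\min}=1$, $\omega_{\max}\le2^{k+1}$ and $\|\Delta A\|_F\le\sqrt2$, while $\|\Delta Q\|_F\ge\|\Delta R\|_F-\|\Delta A\|_F\ge\sqrt k/2-\sqrt2$.
\end{remark}

\section{CONCLUDING REMARKS}

The condition numbers of the triangular factors are defined by infinitesimal perturbations. Nevertheless, their values at two matrices control the Frobenius distance between the factors of those matrices, however far apart they are, provided both satisfy the conditions for \eqref{LU} or \eqref{QR}. The two factorizations obey different laws in the worst case. For $L$ and $U$, the coefficient is the geometric mean of the two condition numbers times a factor of order $n^{1/4}$. For $R$, it is the smaller condition number times a factor of order $\sqrt{\min\{n,1+\ln(\kappa_{\max}/\kappa_{\min})\}}$.

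We have not optimized the numerical constants in Section 4. We have also not treated the Cholesky factorization under symmetric perturbations, or the componentwise condition numbers associated with $|\Delta A|\le\varepsilon|\wt L||\wt U|$. The proof of Theorem~\ref{thmLU} tests the derivative on the rank-one matrices $u_bv_a^T$, which need not belong to either class, so these two cases call for a further argument.

\end{document}
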